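# A SHORT PROOF OF MØLLER'S THEOREM ON PERFECT SIMULATION OF AUTO-GAMMA MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Møller showed that coupling from the past with the cyclic Gibbs sampler produces, in almost surely finite time, a sample from an auto-gamma model to any prescribed accuracy $\epsilon>0$. We prove this under the same assumptions (finitely many components, positive shape and rate parameters, symmetric nonnegative interactions) without contraction estimates, moment bounds or a convergence theorem for Markov chains. For the upper and lower processes started at time minus infinity, the largest ratio between corresponding components is stationary, and it strictly decreases as long as it exceeds one. Hence it equals one.

**Keywords:** Auto-gamma model; coupling from the past; Gibbs sampling; part metric; repulsive models; stationarity.

AMS 2020 MATHEMATICS SUBJECT CLASSIFICATION: 60J22, 65C05, 62M30.

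## 1 Introduction

Coupling from the past (Propp and Wilson (1996)) determines the present state of a stationary Markov chain by enclosing it between bounds started at ever earlier times. Kendall (1998) and Häggström and Nelander (1998) adapted the method to repulsive models, where each bound is updated from the other. Møller (1999) carried it over to conditionally specified models with unbounded components. His Theorem 1 concerns discrete models, where the bounds meet after finitely many steps. The substantial result is his Theorem 2 on auto-gamma models, where the bounds in general never meet but have a common limit with the target distribution. Wilson (2000) and Corcoran and Schneider (2003) later treated auto-gamma models with other couplings, designed for exact coalescence.

This note gives a simpler proof of Møller's Theorem 2. The original proof, which is the only one I know for this algorithm, bounds the relative gap between the two processes by a product of dependent random factors and then estimates the mean of that product. The limit is identified through a convergence theorem for the Gibbs sampler (Roberts and Smith (1994)). Here we pass to the limit first. The limiting processes are stationary, and a single strict inequality then forces them to agree (Section 3.2). The sandwiching properties that we need are proved in Section 2, where they also yield Møller's Theorem 1.

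The ingredients have a history. The construction, and the use of a relative gap from which the gamma variates cancel, are Møller's. The logarithm of our ratio is the part metric of Thompson (1963), and Jovanovski and Madras (2014) combine such a ratio with drift conditions to obtain convergence rates for certain hierarchical gamma models. Playing strict contraction against stationarity is a known device for random dynamical systems: see the treatment of sublinear systems in Chueshov (2002), and the fourth step in the proof of Theorem 3 in Babaei, Evstigneev and Pirogov (2018). We use the device but none of these results. In particular, the random compact sets and measurable selections of the latter proof are not needed, since two monotone limits take their place. Comparison with a chain started from the target distribution is also standard (Wilson (2000, Section 1.3)).

## 2 Repulsive multivariate distributions

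Let $X=(X_1,\ldots,X_k)$ have distribution $\pi$ on $S^k$, where $S=\{0,1,\ldots\}$ or $S=[0,\infty)$. Vectors are ordered componentwise, 'increasing' and 'decreasing' are meant in the weak sense, and $x_{-i}$ is $x$ with its $i$th component removed. Following Møller, for a process $A(t)=(A(t,1),\ldots,A(t,k))$ we write

$$A(t,i)_{\leftarrow}=(A(t,1),\ldots,A(t,i-1),A(t-1,i+1),\ldots,A(t-1,k)).$$

A cyclic Gibbs sampler is given by $Y(t,i)=\varphi_{t,i}(Y(t,i)_{\leftarrow})$, with random update maps $\varphi_{t,i}=\varphi_i(\xi(t,i),\cdot):S^{k-1}\to S$. Here $\varphi_i$ is measurable, the variates $\xi(t,i)$, $t\in\mathbf Z$, $1\le i\le k$, are independent with distributions depending only on $i$, and for $\pi$-almost all $x$, $\varphi_{t,i}(x_{-i})$ is distributed as $X_i$ given $X_{-i}=x_{-i}$. Thus an update preserves $\pi$ when applied to a state independent of it. We consider the *repulsive case*, where every $\varphi_{t,i}$ is decreasing. All values of $\varphi_{t,i}$ then lie between $0$ and $D(t,i)=\varphi_{t,i}(0)$.

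### 2.1 Lower and upper processes (repulsive models)

Consider the following recursion for a pair of processes:

$$A(t,i)=\varphi_{t,i}(B(t,i)_{\leftarrow}),\qquad B(t,i)=\varphi_{t,i}(A(t,i)_{\leftarrow}),\qquad i=1,\ldots,k. \tag{1}$$

For $n\in\mathbf Z$, the *lower* and *upper* processes $(L_n,U_n)$ are the solution of (1) for $t>n$ with $L_n(n)=0$ and $U_n(n)=D(n)$. A Gibbs sampler $Y$ gives the solution $(Y,Y)$.

### 2.2 Theoretical results (repulsive models)

**Proposition 1** *In the repulsive case, for $m<n\le t$,*

$$0\le L_n(t)\le L_m(t)\le U_m(t)\le U_n(t)\le D(t). \tag{2}$$

*Hence $L_{-\infty}(t)=\lim_{n\to-\infty}L_n(t)$ and $U_{-\infty}(t)=\lim_{n\to-\infty}U_n(t)$ exist and are finite. If they agree almost surely, their distribution is $\pi$.*

**Proof:** If $(A,B)$ solves (1) for $t>n$, and both $A(n)$ and $B(n)$ lie between $0$ and $D(n)$, then

$$L_n(t)\le A(t)\le U_n(t),\qquad L_n(t)\le B(t)\le U_n(t),\qquad t\ge n. \tag{3}$$

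Indeed, these inequalities hold at time $n$, and each update preserves them because $\varphi_{t,i}$ maps any vector between $L_n(t,i)_{\leftarrow}$ and $U_n(t,i)_{\leftarrow}$ to a number between $L_n(t,i)$ and $U_n(t,i)$.

Taking $(A,B)=(L_n,U_n)$ shows that $L_n\le U_n$ for every $n$. Since all updated values lie between $0$ and $D$, we may also take $(A,B)=(L_m,U_m)$, and (2) follows. For the same reason we may take $A=B=Y_n$, the Gibbs sampler started at time $n-1$ from a copy of $X$ independent of the $\xi(t,i)$. Then $Y_n(t)$ has distribution $\pi$ and lies between $L_n(t)$ and $U_n(t)$. If the two limits agree almost surely, $Y_n(t)$ converges almost surely to their common value, which therefore has distribution $\pi$. ∎

### 2.3 The discrete case

This subsection is not used in Section 3. Let $S=\{0,1,\ldots\}$, and let $F_i(\cdot|x_{-i})$ be the distribution function of $X_i$ given $X_{-i}=x_{-i}$. Assume that $P(X=0)>0$ and that $F_i(\cdot|x_{-i})$ is increasing in $x_{-i}$ on the set where $P(X_{-i}=x_{-i})>0$. Off this set, define it as the maximum of $F_i(\cdot|y_{-i})$ over those $y_{-i}\le x_{-i}$ which belong to the set. With $\xi(t,i)$ uniform on $(0,1)$, the update maps

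$$\varphi_{t,i}(x_{-i})=\min\{s\in S:F_i(s|x_{-i})\ge\xi(t,i)\}$$

are then decreasing. Put $N=\sup\{n\le0:L_n(0)=U_n(0)\}$, where $\sup\emptyset=-\infty$.

**Theorem 1 (Møller)** *Under these assumptions, $N>-\infty$ almost surely, and $L_N(0)$ has distribution $\pi$.*

**Proof:** As in the original proof, the events $\{D(n)=0\}$ are independent with common probability $\prod_iF_i(0|0)>0$, so almost surely one of them occurs for some $n\le0$. For this $n$ we have $L_n=U_n$, so $N>-\infty$. By (2), $L_N(0)=L_{-\infty}(0)=U_{-\infty}(0)$, and Proposition 1 applies. ∎

## 3 Auto-gamma models

Now let $S=[0,\infty)$, and fix $\alpha_i>0$, $\beta_i>0$ and $\beta_{ij}=\beta_{ji}\ge0$. The *auto-gamma model* $\pi$ has density on $(0,\infty)^k$ proportional to

$$\exp\Big(-\sum_i\beta_ix_i-\sum_{i<j}\beta_{ij}x_ix_j\Big)\prod_ix_i^{\alpha_i-1}.$$

Given $X_{-i}=x_{-i}$, the component $X_i$ is gamma distributed with shape $\alpha_i$ and rate

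$$\gamma_i(x_{-i})=\beta_i+\sum_{j:j\ne i}\beta_{ij}x_j.$$

The function $\gamma_i$ is positive, continuous and increasing, and since $\beta_i>0$,

$$\gamma_i(rx_{-i})<r\gamma_i(x_{-i})\qquad\text{for } r>1. \tag{4}$$

### 3.1 Perfect simulation algorithm (auto-gamma)

Let $G(t,i)\in(0,\infty)$ be independent gamma variates with shape $\alpha_i$ and rate $1$, and define $(L_n,U_n)$ as in Section 2.1 from the decreasing maps

$$\varphi_{t,i}(x_{-i})=G(t,i)/\gamma_i(x_{-i}).$$

Given $\epsilon>0$ and integers $0\ge n_1>n_2>\cdots$, the algorithm tries these starting times in turn and stops at

$$N(\epsilon)=\sup\{n_j:U_{n_j}(0,i)-L_{n_j}(0,i)\le\epsilon,\ i=1,\ldots,k\}.$$

Its output is $Z=(L_{N(\epsilon)}(0)+U_{N(\epsilon)}(0))/2$.

### 3.2 Theoretical results (auto-gamma)

**Theorem 2 (Møller)** *Consider an auto-gamma model with $\alpha_i>0$, $\beta_i>0$ and $\beta_{ij}=\beta_{ji}\ge0$, and let $\epsilon>0$. For every $t\in\mathbf Z$, the limits $L_{-\infty}(t)$ and $U_{-\infty}(t)$ exist, agree almost surely, and have distribution $\pi$. Moreover, almost surely $N(\epsilon)>-\infty$, and with $W=L_{-\infty}(0)$,*

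$$|Z(i)-W(i)|\le\epsilon/2,\qquad i=1,\ldots,k. \tag{5}$$

**Proof:** The limits exist by Proposition 1; call them $L$ and $U$. By continuity of the $\gamma_i$ they solve (1) for all $t\in\mathbf Z$. Hence $0<L(t,i)\le U(t,i)<\infty$ and

$$\frac{U(t,i)}{L(t,i)}=\frac{\gamma_i(U(t,i)_{\leftarrow})}{\gamma_i(L(t,i)_{\leftarrow})}. \tag{6}$$

Put $\rho(t)=\max_iU(t,i)/L(t,i)\in[1,\infty)$. We claim that

$$\rho(t)>1\quad\Longrightarrow\quad\rho(t-1)>\rho(t). \tag{7}$$

Suppose instead that $r=\rho(t)>1$ and $\rho(t-1)\le r$. Then $U(t,i)_{\leftarrow}\le rL(t,i)_{\leftarrow}$ for every $i$. By (4) and monotonicity of $\gamma_i$, all $k$ ratios in (6) are then strictly smaller than $r$, although $r$ is their maximum. This proves (7).

Thus $1/\rho(t)-1/\rho(t-1)$ is nonnegative, and it vanishes only if $\rho(t)=1$. Its mean is zero: for every $t$, $1/\rho(t)$ is the same bounded measurable function of the iid sequence $G(t),G(t-1),\ldots$, so its mean does not depend on $t$. Hence $\rho(t)=1$, that is $L(t)=U(t)$, almost surely. By Proposition 1, $L(t)$ has distribution $\pi$.

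Finally, $U_{n_j}(0)-L_{n_j}(0)\to0$ almost surely, so $N(\epsilon)>-\infty$. By (2), $W$ lies in the box between $L_{N(\epsilon)}(0)$ and $U_{N(\epsilon)}(0)$. This box has centre $Z$ and sides of length at most $\epsilon$, which gives (5). ∎

### 3.3 Comments and examples (auto-gamma)

(i) Since (2) and (3) hold pathwise, the proof that $L_{-\infty}=U_{-\infty}$ almost surely applies to any stationary sequence $G(t)$ in $(0,\infty)^k$ and any positive, continuous, increasing functions $\gamma_i$ satisfying (4). Independence and the gamma distribution serve only to identify the limit. The finite mean of $D(t)$, which Møller (1999, Section 3.3 (iv)) lists among the properties his proof relies on, is not used.

(ii) Condition (4) cannot be dropped from (i). Take $k=2$, $\gamma_i(x)=1+x^2$ and $G(t,i)=5/2$. The constant processes $A=(1/2,1/2)$ and $B=(2,2)$ solve (1), so (3) gives $L_{-\infty}(t,i)\le1/2$ and $U_{-\infty}(t,i)\ge2$.

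(iii) Theorem 2 asserts no rate of convergence, but Møller's proof provides one through his product bound (17). If that bound is wanted, it too follows by taking a maximum over the components. For the auto-gamma model, fix $n$ and set

$$\delta(t)=\max_i\Big(1-\frac{L_n(t,i)}{U_n(t,i)}\Big),\qquad b(t)=\max_i\Big(1-\frac{\beta_i}{\gamma_i(D(t,i)_{\leftarrow})}\Big)<1.$$

For $t>n$, (6) also holds for $(L_n,U_n)$. As $\gamma_i$ is affine and $U_n\le D$, it gives $\delta(t)\le b(t)\max\{\delta(t),\delta(t-1)\}$. Since $b(t)<1$, this forces $\delta(t)\le b(t)\delta(t-1)$, so $\delta(t)\le b(n+1)\cdots b(t)$. Each $b(s)$ is at most the corresponding factor in Møller's bound.
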